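# Multi-Class Learning from Similarity-Confidence and Confidence-Difference

Claude

*Autonomous unpublished manuscript*

## Abstract

Similarity-confidence (Sconf) and confidence-difference (ConfDiff) are weak labels attached to pairs of unlabeled instances. They have been combined for two classes, where either one already suffices if the class prior is known and unbalanced. We show that the combination becomes essential with $K\ge3$ ordered classes. Neither label alone determines the Bayes classifier, even with a known prior and up to a renaming of the classes. Together, these two scalars determine the entire $K$-class posterior in closed form whenever the class-conditional distributions are linearly independent. No class label, prior, or anchor point is needed. For large $K$ and small excess risk $\epsilon$, we prove that the minimax number of pairs is $\Theta\big((d/\gamma+K\log K/\gamma^2)/\epsilon^2\big)$, where $2^d$ is the size of the hypothesis class and $\gamma$ quantifies linear independence. Finally, the two labels calibrate each other: under a density condition, the posterior remains identified when each label passes through an unknown increasing distortion.

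## 1. Introduction

Annotators often find it easier to compare two instances than to label either one. Sconf learning (Cao et al., 2021) and ConfDiff classification (W. Wang et al., 2023) train binary classifiers from such comparisons. Tate, Sugiyama, and Uchida (2025) attach both labels to each pair, on the hypothesis that several weak labels support better learning than one. They derive unbiased risk estimators and report empirical gains. Their bounds, however, have the same order as those for a single label. They leave open the multi-class problem, including how the labels should be defined there.

The multi-class problem has an obstruction of its own. Sconf is an inner product of posteriors, so it cannot detect a rotation of the probability simplex. Existing guarantees exclude rotations by requiring instances with nearly pure or widely scattered posteriors, and they still leave the class names unknown. Such requirements are doubtful for ratings or severity grades, where neighboring classes overlap heavily.

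In this paper, we show that one additional scalar removes the obstruction for any number of ordered classes. We define ConfDiff as the probability that the second instance has the higher class, minus the probability that it has the lower class. For two classes, this is the usual definition. The ratio of two observable moment matrices then acts as a shift from each class to the one below it. Applying the shift repeatedly recovers all classes in order.

Our findings are as follows. Section 3.1 shows that each label fails alone, and that no unbiased risk estimator of the binary form exists for $K\ge4$. Section 3.2 proves that the two labels identify the posterior, and characterizes all bilinear labels that can replace ConfDiff. Section 3.3 gives a closed-form method. Sections 3.4 and 3.5 prove matching upper and lower bounds on the sample complexity. Section 3.6 proves identification from uncalibrated labels. Section 4 works through an example.

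## 2. Related Works and Preliminaries

### 2.1. Ordinary Multi-Class Classification Setting

Let $(x,y)$ take values in $\mathcal X\times[K]$, where $[K]=\{1,\dots,K\}$. The posterior $\eta(x)\in\mathbb R^K$ has entries $P(y=k\mid x)$, and the prior is $\pi=\mathbb E\eta(x)$. The risk of $g:\mathcal X\to[K]$ is $R(g)=P(g(x)\ne y)$, and $g^*$ minimizes it over a class $\mathcal G$.

We say that $\eta$ has *full rank* if $\mathbb E[\eta\eta^\top]$ is invertible. Equivalently, all classes have positive probability and their conditional distributions are linearly independent. This permits every $\eta(x)$ to be arbitrarily close to the uniform vector $\eta_0=\mathbf 1/K$.

We write $e_k$ for the standard basis and $\|\cdot\|$ for the Euclidean or operator norm. The Frobenius and largest-entry norms are $\|\cdot\|_F$ and $\|\cdot\|_{\max}$. The symbols $\lesssim$, $\asymp$, and $O(\cdot)$ hide universal constants only.

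### 2.2. Binary SconfConfDiff Classification

For independent instances $x,x'$, the binary labels are $P(y=y'\mid x,x')$ and $\eta_2(x')-\eta_2(x)$. The estimators of Cao et al. (2021), W. Wang et al. (2023), and Tate et al. (2025) average a fixed function of one pair's predictions and labels, with coefficients that depend on $\pi$. Tate et al. (2026) combine hard pairwise labels, also for two classes.

### 2.3. Multi-Class Learning from Pairwise Labels

Hsu et al. (2019) fit similarities by maximum likelihood. Zhang et al. (2020) show that this can be consistent at best up to a permutation. The closest guarantee to ours is that of Nguyen et al. (2023). They recover posteriors from similarities up to a permutation, assuming either anchor points (instances with one-hot posteriors) or a sufficiently scattered condition. We use a second label and require only full rank. Some distributional assumption is unavoidable, since comparisons cannot reveal the class when all instances share it (K. Wang et al., 2023).

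Several of our tools have precedents.

- Third-order moments are the usual remedy for rotational ambiguity (Anandkumar et al., 2014), but disjoint pairs do not supply them.
- Extracting a shift from two moment matrices is the idea of ESPRIT (Roy and Kailath, 1989).
- Our criterion in Theorem 3.3 is a controllability condition. Its proof parallels the fact that controllable graphs have no nontrivial automorphisms (Godsil, 2012).
- Inverting a confusion matrix to rewrite a risk is standard (Patrini et al., 2017).
- The argument about ridge functions in Appendix A.7 is classical (see Diaconis and Shahshahani, 1984).

## 3. The Proposed Method and Analysis

Let $(x,y)$ and $(x',y')$ be independent copies, and abbreviate $\eta=\eta(x)$ and $\eta'=\eta(x')$. With $J_{kl}=\operatorname{sgn}(l-k)$, define

$$
s=P(y=y'\mid x,x')=\eta^\top\eta',\qquad
c=P(y<y'\mid x,x')-P(y>y'\mid x,x')=\eta^\top J\eta'.
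$$

For $K=2$, this gives $c=\eta_2'-\eta_2$.

The learner observes i.i.d. tuples $(x_i,x_i',\bar s_i,\bar c_i)$. We assume that $\bar s_i,\bar c_i\in[-1,1]$ and that their conditional means given the pair are $s$ and $c$. This includes exact confidences and confidences with centered noise. It also includes the *hard answers* "lower, same, or higher," for which $\bar s=\mathbb 1\{y=y'\}$ and $\bar c=\operatorname{sgn}(y'-y)$. All proofs are in Appendix A.

### 3.1. Limits of Single Labels and of Unbiased Risk Estimation

**Theorem 3.1.** *Let $K\ge3$, and fix one of the labels $s,c$. There are two full-rank posteriors with the same instance distribution, the same prior, and the same values of that label, whose Bayes classifiers differ with positive probability under every renaming of the classes.*

The method used in the binary case also fails to extend.

**Theorem 3.2.** *Let $K\ge4$, and let $\pi$ have positive entries. No function $\mathcal L$ satisfies $\mathbb E\,\mathcal L(g(x),g(x'),s,c)=R(g)$ for all $g$ and all full-rank distributions with prior $\pi$.*

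The weights in a risk estimator must therefore be learned from the data. We next show that the data determine them.

### 3.2. Identification of the Posterior

A set of labels *identifies* $\eta$ if every $K$-class posterior producing the same labels almost surely is equal to $\eta$ almost surely. The competing posterior need not have full rank.

**Theorem 3.3.** *For every $K\ge2$, the labels $(s,c)$ identify every full-rank posterior.*

*More generally, let $V$ be the smallest subspace that contains $\mathbf 1$ and is invariant under given matrices $B_1,\dots,B_r$ and their transposes. The labels $s,\eta^\top B_1\eta',\dots,\eta^\top B_r\eta'$ identify every full-rank posterior if and only if $V=\mathbb R^K$. If $V\ne\mathbb R^K$, they fail to determine the Bayes classifier for some full-rank posterior, even with a known prior.*

This criterion explains our definition of ConfDiff. A difference of scores $w^\top\eta'-w^\top\eta$, such as a difference in expected grade or in one class probability, corresponds to $B=\mathbf 1w^\top-w\mathbf 1^\top$. With $r$ such labels, $\dim V\le r+1$. At least $K-1$ of them are needed to do the work of the single label $c$.

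Full rank cannot be weakened to rank $K-1$. If class $K$ is empty, moving every class up by one preserves both labels.

### 3.3. Risk Estimator of Multi-Class SconfConfDiff

We call any map $h:\mathcal X\to[K]$ a *probe*. It may be a clustering or an inaccurate classifier, and its outputs need not correspond to class names. Its confusion matrix $M_{ak}=P(h(x)=a,y=k)$ is unobserved. The observable moments are

$$
b=\mathbb E\,e_{h(x)},\qquad
G=\mathbb E\big[\bar s\,e_{h(x)}e_{h(x')}^\top\big],\qquad
H=\mathbb E\Big[\tfrac{1+\bar s+\bar c}{2}\,e_{h(x)}e_{h(x')}^\top\Big].
$$

With $D=\operatorname{diag}(b)$, the *strength* of the probe is

$$
\gamma(h)=\lambda_{\min}(M^\top D^{-1}M).
$$

We set $\gamma(h)=0$ if some $b_a=0$. For example, with balanced classes, a probe that returns $y$ with probability $\lambda$ and otherwise guesses uniformly has strength $\lambda^2/K$.

**Theorem 3.4.** *Every full-rank posterior admits a probe with $\gamma(h)>0$. For every such probe, $H$ is invertible. With $W=GH^{-1}$,*

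$$
Me_k=(I-W)^{K-k}\,Wb\quad(k\in[K]),\tag{1}
$$

$$
\eta(x)=\mathbb E_{x'}\big[s(x,x')\,M^{-1}e_{h(x')}\big].\tag{2}
$$

Equation (2) rewrites the risk for any loss, and the prior is recovered as $M^\top\mathbf 1$.

For estimation, let $|\mathcal G|\le2^d$ and $0<\delta\le1/2$. Appendix B.1 treats infinite classes. Split $3n$ pairs into three equal parts, one for each step below. Hats denote sample averages within the current part.

1. **Select a probe.** Put $\tau=\sqrt{(d+\log(K/\delta))/n}$. Among all $h\in\mathcal G$ with $\min_a\hat b_a\ge\tau$, maximize the smallest singular value $\hat\gamma(h)$ of $\hat D^{-1/2}\hat G\hat D^{-1/2}$.
2. **Estimate its confusion matrix.** Compute $\hat M$ from Eq. (1), using $\hat b$ and $\hat W=\hat G\hat H^{-1}$.
3. **Minimize the estimated risk.** Return $\hat g\in\mathcal G$ minimizing

$$
\hat R(g)=1-\frac1n\sum_{i=1}^n\bar s_i\,(\hat M^{-1})_{g(x_i),\,h(x_i')}.
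$$

If any step is undefined, the output is arbitrary.

### 3.4. Estimation Error Analysis

We assume only that $\mathcal G$ contains an informative probe:

$$
\max_{h\in\mathcal G}\gamma(h)\ge\gamma>0.\tag{3}
$$

The method does not know this probe, $\gamma$, or $\pi$. The Bayes classifier need not belong to $\mathcal G$.

**Theorem 3.5.** *There is a universal constant $C$ with the following property. If Eq. (3) holds and $n\ge C(K^2d+K^4\log(K/\delta))/\gamma^2$, then with probability at least $1-\delta$,*

$$
R(\hat g)-R(g^*)\lesssim\sqrt{\frac{d}{\gamma n}}+\sqrt{\frac{K\log(K/\delta)}{\gamma^2n}}.
$$

The first term is the cost of choosing among classifiers. The second is the cost of estimating $M$ without class labels. Although Eq. (1) involves up to $K$ multiplications by an estimated matrix, the errors accumulate only by a factor of $\sqrt K$.

### 3.5. Minimax Sample Complexity

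Let $n^*(\epsilon)$ be the least number of pairs with the following property. For every feature space and every class with $|\mathcal G|\le2^d$, some learner returns $\hat g\in\mathcal G$ with $R(\hat g)-R(g^*)\le\epsilon$ with probability at least $0.9$, whenever Eq. (3) holds.

**Theorem 3.6.** *There are universal constants $K_0$ and $\kappa>0$ such that, for all $K\ge K_0$, integers $d\ge\log_2K$, $0<\gamma\le\kappa/K$, and $0<\epsilon\le\kappa\sqrt\gamma/K$,*

$$
n^*(\epsilon)\asymp\frac1{\epsilon^2}\left(\frac d\gamma+\frac{K\log K}{\gamma^2}\right).
$$

*The lower bound holds both for hard answers and for exact confidences. For hard answers, it also holds without the factor $\log K$ for learners whose output may lie outside $\mathcal G$.*

In the well-conditioned case $\gamma\asymp1/K$, the sample complexity is $(Kd+K^3\log K)/\epsilon^2$. The cubic term comes from rotations that vary slowly along the class order. They preserve $s$ exactly and change $c$ very little.

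### 3.6. Analysis of Uncalibrated Labels

The noise bound of Tate et al. (2025) gives consistency when the average absolute label error vanishes. Theorem 3.5 allows persistent centered noise. We now consider systematic distortion.

Suppose that an annotator's mean responses are unknown increasing functions of $s$ and $c$. Any competing posterior must then produce labels that are increasing functions of the true ones.

**Theorem 3.7.** *Let $K\ge3$. Suppose that a posterior $\tilde\eta$ has labels $\tilde s=\phi(s)$ and $\tilde c=\psi(c)$ almost surely, where $\phi,\psi:\mathbb R\to\mathbb R$ are strictly increasing. Then $\tilde\eta=\eta$ almost surely in each of the following cases.*

*(a) The maps $\phi,\psi$ are affine, and $\eta$ has full rank.*

*(b) The law of $\eta(x)$ has a density on the simplex that is positive on some open ball.*

Case (a) covers hard answers that are replaced by random ones at an unknown rate below one. Case (b) says that the two *orderings* of the pairs determine all class probabilities exactly. Both statements are false for $K=2$, as $\tilde\eta=(\eta+\eta_0)/2$ shows.

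## 4. Numerical Example

Take three equally likely instances with posteriors $(2,1,1)/4$, $(1,2,1)/4$, and $(1,1,2)/4$. They lie inside the inscribed circle of the simplex. Every rotation about its center therefore gives valid posteriors with the same Sconf and the same prior.

For the probe that separates the three instances, $b=\mathbf 1/3$ and

$$
G=\frac1{144}\begin{pmatrix}6&5&5\\5&6&5\\5&5&6\end{pmatrix},\quad
H=\frac1{144}\begin{pmatrix}11&12&13\\9&11&12\\8&9&11\end{pmatrix},\quad
W=\frac14\begin{pmatrix}7&-5&-1\\3&3&-5\\2&-2&2\end{pmatrix}.
$$

We obtain $Wb=(1,1,2)^\top/12$. Two applications of $I-W$ give $(1,2,1)^\top/12$ and $(2,1,1)^\top/12$. These are the columns of $M$ for classes 3, 2, and 1.

## 5. Conclusion

For ordered classes, Sconf and ConfDiff together determine a posterior that neither determines alone. Linear independence suffices for identification and gives a closed formula. The resulting learner is minimax optimal in the range of Theorem 3.6. With at least three classes, identification can also survive unknown miscalibration of both labels. Sharp rates under miscalibration remain open.

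## A. Proof of Section 3

Let $N$ be the shift with $Ne_k=e_{k-1}$ and $Ne_1=0$. The matrix $T=(\mathbf 1\mathbf 1^\top+I+J)/2$ has entries $\mathbb 1\{k\le l\}$, so $T=I+N+\dots+N^{K-1}$. Hence

$$
L:=T^{-1}=I-N,\qquad N^{K-k}L\mathbf 1=N^{K-k}e_K=e_k.\tag{4}
$$

Write $U=\mathbf 1^\perp$, $u_i=e_{i+1}-e_i$, and $v_i=u_i-u_{i-1}$. The definition of $J$ gives

$$
Ju_i=e_i+e_{i+1},\qquad Jv_i=u_i+u_{i-1}.\tag{5}
$$

### A.1. Proof of Theorem 3.1

Let $\eta$ be uniform on a small ball of the simplex centered at $\eta_0$. We compare it with $Q\eta$.

For Sconf, let $Q$ be a small nontrivial rotation of $U$ that fixes $\mathbf 1$. For ConfDiff, let $Q=I+\rho\,v_2v_2^\top J$ with small $\rho>0$. Since $J$ is skew-symmetric, expanding gives $Q^\top JQ=J$.

In both cases, $Q\mathbf 1=Q^\top\mathbf 1=\mathbf 1$, using Eq. (5) in the second. Thus $Q\eta$ is a full-rank posterior with the same prior and the same label. Also, $Q|_U$ is not a scalar multiple of the identity.

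Since $Q$ is close to $I$, the two Bayes classifiers agree on an open part of every decision region. Only the identity renaming could therefore match them.

If they agreed almost surely, $Q$ would preserve each cone $\{w\in U:w_k=\max_lw_l\}$. Intersecting all cones but one shows that each $\eta_0-e_l$ would be an eigenvector. These $K$ vectors span $U$, and their only linear relation is that they sum to zero. Their eigenvalues would be equal, making $Q|_U$ scalar. This is a contradiction. ∎

### A.2. Proof of Theorem 3.2

Use one-hot posteriors, so that $(s,c)$ is a function of $\operatorname{sgn}(y'-y)$. Let $g=a_0$, except that $g=a$ on a set of mass $t$ inside class $k$.

Differentiate the proposed identity at $t=0$. Only pairs with exactly one instance in that set contribute, which gives

$$
\sum_l\pi_l\,f_{a,a_0}(\operatorname{sgn}(l-k))=(e_{a_0}-e_a)_k
$$

for a function $f_{a,a_0}$ that does not depend on $k$. As a vector indexed by $k$, the left side lies in $\operatorname{span}\{\mathbf 1,\pi,J\pi\}$. This span thus contains $\mathbf 1$ and every $e_{a_0}-e_a$, forcing $K\le3$. ∎

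### A.3. Proof of Theorem 3.3

**Lemma A.1.** *Let $f,\tilde f:\mathcal X\to\mathbb R^m$ be bounded, with $\Sigma=\mathbb E[ff^\top]$ invertible. If $\tilde f(x)^\top\tilde f(x')=f(x)^\top f(x')$ almost surely, then $\tilde f=Qf$ almost surely for an orthogonal $Q$.*

*Proof.* Multiply by $f(x')$ and integrate over $x'$ to obtain $\mathbb E[f\tilde f^\top]\tilde f(x)=\Sigma f(x)$. Since $f$ spans $\mathbb R^m$, the matrix on the left is invertible. Thus $\tilde f=Qf$ for some $Q$.

If $f(x)^\top Af(x')=0$ almost surely, multiplying by $f(x)f(x')^\top$ and integrating gives $\Sigma A\Sigma=0$. Apply this to $A=Q^\top Q-I$. ∎

We now prove the theorem. If $\tilde\eta$ has the same labels as $\eta$, the lemma gives $\tilde\eta=Q\eta$ with $Q$ orthogonal. Full rank then gives $Q^\top\mathbf 1=\mathbf 1$ and $Q^\top B_jQ=B_j$. Thus $Q^\top$ commutes with every $B_j$ and $B_j^\top$, and its fixed space contains $V$. If $V=\mathbb R^K$, then $Q=I$.

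For $B_1=J$, the space $V$ is invariant under $T$, and hence under $L$ and $N$. By Eq. (4), it contains every $e_k$.

Conversely, suppose that $V\ne\mathbb R^K$. Let $Q$ equal $I$ on $V$ and $-I$ on $V^\perp$. Both subspaces are invariant under each $B_j$, so $Q$ preserves all the labels. It also preserves the prior of the distribution in Appendix A.1. For nonzero $w\in V^\perp$, it sends $\eta_0+w$ to $\eta_0-w$. These two vectors have disjoint sets of maximizing coordinates. The Bayes classifiers therefore differ on an open set. ∎

### A.4. Proof of Theorem 3.4

Choose $K$ linearly independent points in the support of the law of $\eta$. Let $S_1,\dots,S_K$ be the preimages of sufficiently small disjoint balls around them. The vectors $\mathbb E[\eta\mathbb 1_{S_a}]$ form a basis. The nonzero vector $\pi$ has a nonzero coefficient on some member of this basis. Add the rest of $\mathcal X$ to the corresponding set. The resulting partition has an invertible confusion matrix.

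For any probe, independence of the two instances gives

$$
b=M\mathbf 1,\qquad G=MM^\top,\qquad H=MTM^\top.
$$

If $M$ is invertible, then $W=MLM^{-1}$ and $I-W=MNM^{-1}$. Equation (1) follows from Eq. (4). Equation (2) follows from $\mathbb E[e_{h(x')}\eta(x')^\top]=M$. ∎

### A.5. Proof of Theorem 3.5

We use Bernstein's inequality in the following form. An average of $n$ i.i.d. variables with magnitude at most $B$ and second moment at most $v$ deviates from its mean by $O(\sqrt{vt/n}+Bt/n)$, with probability at least $1-2e^{-t}$.

Since $\gamma(h)=\lambda_{\min}(D^{-1/2}GD^{-1/2})$ and $G_{aa}\le b_a^2$,

$$
\gamma(h)\le\min_ab_a\le1/K.\tag{6}
$$

Put $\sigma=\gamma^{-1}\sqrt{\log(K/\delta)/n}$. By choosing $C$ large, we make $K\tau/\gamma$ and $K^2\sigma$ smaller than any required universal constant.

**Lemma A.2.** *With probability at least $1-\delta/3$, Step 1 selects a probe of strength at least $\gamma/2$.*

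*Proof.* Bernstein's inequality and a union bound give, for all $h\in\mathcal G$ and all $a,a'$,

$$
|\hat b_a-b_a|\lesssim\tau\sqrt{b_a}+\tau^2,\qquad
|\hat G_{aa'}-G_{aa'}|\lesssim\tau\sqrt{b_ab_{a'}}+\tau^2.
$$

Every eligible probe therefore has $\min_ab_a\ge\tau/2$. The probe in Eq. (3) is eligible by Eq. (6).

For an eligible probe, $|\hat b_a/b_a-1|=O(\sqrt\tau)\le0.1$. Bounding the operator norm by $K$ times the largest entry also gives $\|D^{-1/2}(\hat G-G)D^{-1/2}\|=O(K\tau)\le0.1\gamma$. The selected probe thus has $\hat\gamma(h)\ge0.9\gamma/1.1$ and

$$
\gamma(h)\ge0.9\hat\gamma(h)-0.1\gamma\ge\gamma/2.\qquad∎
$$

Fix such a probe, and write $\xi=M^{-1}e_{h(x)}$ and $\xi'=M^{-1}e_{h(x')}$. Then

$$
\mathbb E\xi=\mathbf 1,\qquad
\mathbb E[\xi\xi^\top]=(M^\top D^{-1}M)^{-1}\preceq\frac2\gamma I,\qquad
\|\xi\|\le\frac2\gamma.\tag{7}
$$

The last bound follows from the second, because each value of $\xi$ has probability at least $\gamma/2$.

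**Lemma A.3.** *With probability at least $1-\delta/3$, Step 2 gives $\hat M=M(I+X)$ with $\|X\|_{\max}\lesssim\sqrt K\sigma$.*

*Proof.* Define

$$
E_0=M^{-1}\hat b-\mathbf 1,\qquad
E_1=M^{-1}\hat GM^{-\top}-I,\qquad
E_2=M^{-1}\hat HM^{-\top}-T.
$$

For a fixed matrix $B$, Eq. (7) and independence give $\mathbb E(\xi^\top B\xi')^2\le4\|B\|_F^2/\gamma^2$ and $|\xi^\top B\xi'|\le4\|B\|_F/\gamma^2$. The labels are bounded. Hence, with the stated probability,

$$
\|E_0\|_{\max}\lesssim\sigma,\qquad
|\langle B,E_1\rangle|+|\langle B,E_2\rangle|\lesssim\sigma\|B\|_F\tag{8}
$$

for any prescribed list of $O(K^2)$ matrices $B$. Our list consists of the matrix units and the matrices specified below.

We use two elementary bounds. First, $\|AA'\|_{\max}\le K\|A\|_{\max}\|A'\|_{\max}$. Second, by the Neumann series,

$$
\|(I+A)^{-1}-I\|_{\max}\le2\|A\|_{\max}\quad\text{if }K\|A\|_{\max}\le\tfrac12.\tag{9}
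$$

Put $F_0=E_1-LE_2$ and $F=F_0(I+LE_2)^{-1}$. Then

$$
M^{-1}\hat WM=(I+E_1)(T+E_2)^{-1}=(I+F)L,
$$

with $\|F\|_{\max}\lesssim\sigma$ and $\|F-F_0\|_{\max}\lesssim K\sigma^2$.

Let $X_k$ be column $k$ of $X$. Equation (1) gives

$$
e_K+X_K=(I+F)(e_K+LE_0),\qquad
e_{k-1}+X_{k-1}=(N-FL)(e_k+X_k).
$$

Thus $\|X_K\|_{\max}\lesssim\sigma$ and

$$
X_k=N^{K-k}X_K-\sum_{j=k+1}^KN^{j-k-1}(F_0Le_j+r_j),
$$

where $r_j=(F-F_0)Le_j+FLX_j$. This remainder satisfies $\|r_j\|_{\max}\lesssim K\sigma^2+K\sigma\|X\|_{\max}$.

Coordinate $a$ of $\sum_jN^{j-k-1}F_0Le_j$ is a sum of at most $K$ distinct entries along one diagonal of $F_0L$. It therefore equals

$$
\langle B_{ak},F_0L\rangle
=\langle B_{ak}L^\top,E_1\rangle-\langle L^\top B_{ak}L^\top,E_2\rangle
$$

for a deterministic matrix with $\|B_{ak}\|_F\le\sqrt K$. Include the two matrices on the right in the list for Eq. (8). Since $\|L\|\le2$, this coordinate is $O(\sqrt K\sigma)$. Altogether,

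$$
\|X\|_{\max}\lesssim\sqrt K\sigma+K^2\sigma^2+K^2\sigma\|X\|_{\max}.
$$

The claim follows because $K^2\sigma$ is small. ∎

We now prove the theorem. Condition on both lemmas, and put $A=(I+X)^{-1}$. Equation (9) gives $\|A-I\|_{\max}\lesssim\sqrt K\sigma$ and $\|A\|\le2$.

The summand in Step 3 is $Z_g=\bar s\,e_{g(x)}^\top A\xi'$. By Eq. (2),

$$
\mathbb EZ_g=\mathbb E[e_{g(x)}^\top A\eta(x)]=1-R(g)+O(\sqrt K\sigma),
$$

since $\eta(x)$ is a probability vector. Conditioning on $x$ and using Eq. (7) gives $\mathbb EZ_g^2\le8/\gamma$ and $|Z_g|\le4/\gamma$. With probability at least $1-\delta/3$, it follows that

$$
\max_{g\in\mathcal G}|\hat R(g)-R(g)|
\lesssim\frac{\tau}{\sqrt\gamma}+\frac{\tau^2}{\gamma}+\sqrt K\sigma
\lesssim\sqrt{\frac d{\gamma n}}+\sqrt K\sigma.
$$

The excess risk of $\hat g$ is at most twice this maximum. ∎

### A.6. Proof of Theorem 3.6

The upper bound follows from Theorem 3.5. Its sample-size condition holds because $\epsilon^{-2}\ge K^2/\gamma\ge K^3$.

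For the lower bounds, we use Le Cam's, Assouad's, and Fano's inequalities (Tsybakov, 2009, Chapter 2) in the following forms.

- If two sample laws have Kullback–Leibler (KL) divergence at most $1/2$, every test has average error at least $1/4$.
- If this divergence bound holds for all neighboring sign vectors in a cube, every estimator misses at least $1/4$ of the signs on average.
- If $m$ laws have divergence at most $\mathcal K$ from a common law, their index is recovered with average probability at most $(\mathcal K+\log2)/\log m$.

We first use hard answers. Throughout, $K_0$ is sufficiently large and $\kappa$ is sufficiently small.

**Base distribution.** Put $o=\lceil K/2\rceil$, $\lambda=28\sqrt{K\gamma}$, and $\rho=8\epsilon$. Let $\beta=(\eta_0+\zeta)/2$, where $\zeta$ will be either $e_o$ or $(e_o+e_{o+3})/2$.

Take $\mathcal X=[K]$. The point $o$ has mass $1/2$ and posterior $\beta$. Every other point $a$ has mass $1/(2K-2)$ and posterior $(1-\lambda)\beta+\lambda e_a$.

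**Lemma A.4.** *Every bijective probe has strength at least $4\gamma$. Moreover, consider two posteriors within $32\rho$ of the base posterior in every coordinate, possibly after splitting points. Their single-pair laws satisfy*

$$
\mathrm{KL}\lesssim\mathbb E[(s-\tilde s)^2+(c-\tilde c)^2].\tag{10}
$$

*Proof.* Let $w$ be a unit vector, and put $z_a=\eta(a)^\top w$ and $q=\mathbb E z_x^2$. For $a\ne o$, we have $\lambda w_a=z_a-(1-\lambda)z_o$. Hence $\sum_{a\ne o}w_a^2\le4Kq/\lambda^2$. Since $\beta_o\ge1/4$, we also have $w_o^2\le32(z_o^2+\sum_{a\ne o}w_a^2)$. Combining these bounds with $z_o^2\le2q$ gives $1\le196Kq/\lambda^2$, or $q\ge4\gamma$.

Each perturbed posterior is at least $\beta/4$ in every coordinate. The three answer probabilities, $s$ and $(1-s\pm c)/2$, are therefore at least $1/256$. Bounding KL by the chi-squared divergence gives Eq. (10). ∎

**The term $d/\gamma$.** Take $\zeta=(e_o+e_{o+3})/2$ and $\theta=v_o-v_{o+3}$. Split $o$ into $m=d-1$ equally likely points with posteriors $\beta+\rho\omega_i\theta$, where $\omega\in\{\pm1\}^m$.

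The probe that merges these points has strength at least $(2\sqrt\gamma-\rho\|\theta\|)^2\ge2\gamma$. Let $\mathcal G$ consist of this probe and one Bayes classifier for each $\omega$.

By Eq. (5), $\beta^\top\theta=\beta^\top J\theta=\theta^\top J\theta=0$. Both $\theta$ and $J\theta$ are supported in $\{o-1,\dots,o+4\}$. Flipping $\omega_i$ therefore changes the labels of a pair containing point $i$ only in two ways:

- by $O(\rho\lambda)$, when its partner is one of at most six unsplit points;
- by $O(\rho^2)$, when its partner is a split point.

By Eq. (10), the divergence per pair is $O((\rho^2\lambda^2/K+\rho^4)/m)=O(\rho^2\gamma/m)$.

The sign $\omega_i$ decides between classes $o$ and $o+3$ with margin $4\rho$. If the number of pairs is a sufficiently small multiple of $m/(\gamma\rho^2)$, Assouad's inequality gives an expected error fraction of at least $1/4$. The fraction is then at least $1/8$ with probability at least $1/7$. On that event, the excess risk is at least $\rho/4=2\epsilon$.

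**Slowly varying rotations.** Put $r=\lfloor K/16\rfloor$ and

$$
\alpha_i=\min\{1,\max\{0,\,4-|i-o|/r\}\}.
$$

Let $\mathcal J$ be the set of positive multiples of 3 that are at most $r$. Writing $p\wedge q=pq^\top-qp^\top$, define

$$
A_j=\sum_i\alpha_i\,v_{i+j}\wedge v_i\qquad(j\in\mathcal J).
$$

This matrix is skew-symmetric and annihilates $\mathbf 1$. Its absolute row sums are at most 32, so $\|A_j\|\le32$. Consequently, $e^{\pm\rho A_j}\eta$ is a valid posterior within $32\rho$ of $\eta$. The rotation preserves Sconf and the strength of every probe.

The vector $f_l=v_{l-1}-2v_l+v_{l+1}$ has entries $(1,-4,6,-4,1)$ centered at $l$. Since $A_je_o=f_{o+j}-f_{o-j}$,

$$
(A_j)_{o+j',\,o}=6\cdot\mathbb 1\{j=j'\}\qquad(j,j'\in\mathcal J).\tag{11}
$$

**Lemma A.5.** *For either choice of $\zeta$, the posterior $e^{\pm\rho A_j}\eta$ satisfies $\mathbb E(\tilde c-c)^2\lesssim\rho^2\gamma^2/K$.*

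*Proof.* The commutator satisfies $[J,p\wedge q]=Jp\wedge q+p\wedge Jq$. Equation (5) therefore gives

$$
[J,v_l\wedge v_i]=2(u_l\wedge u_i-u_{l-1}\wedge u_{i-1}).
$$

Summing by parts,

$$
Y:=[J,A_j]=2\sum_i(\alpha_i-\alpha_{i+1})\,u_{i+j}\wedge u_i.
$$

There are $2r$ nonzero differences, each of magnitude $1/r$. Expanding the wedges writes $Y$ as eight matrices, each supported on one diagonal. Hence $\|Y\|_F\lesssim K^{-1/2}$.

Every $u_l$ in a nonzero term has $|l-o|\ge2r$, so it is orthogonal to $\beta$. Thus $Y\beta=0$.

We treat the positive sign, the other being identical. The change in ConfDiff is $\eta^\top\Delta\eta'$, where

$$
\Delta=e^{-\rho A_j}Je^{\rho A_j}-J=\int_0^\rho e^{-tA_j}Ye^{tA_j}\,dt.
$$

It follows that $\|\Delta\|_F\lesssim\rho/\sqrt K$. Since $Ye^{tA_j}\beta=Y(e^{tA_j}-I)\beta$, we also have $\|\Delta\beta\|\lesssim\rho^2/\sqrt K$. Finally, $\beta^\top\Delta\beta=0$ by skew-symmetry. Expanding the base posteriors gives

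$$
\mathbb E(\eta^\top\Delta\eta')^2
\lesssim\frac{\lambda^2}{K}\|\Delta\beta\|^2+\frac{\lambda^4}{K^2}\|\Delta\|_F^2
\lesssim\frac{\gamma\rho^4+\gamma^2\rho^2}{K}.
$$

The claim follows from $\rho^2\le\gamma$. ∎

**The term $K\log K/\gamma^2$.** Take $\zeta=e_o$ and $\mathcal G=\{g_j:j\in\mathcal J\}$, where $g_j(a)=a+j\pmod K$. Each $g_j$ is a bijective probe. Under the base posterior, all have the same accuracy $p_0$, because $\beta_{o+j}=1/(2K)$.

Under $e^{\rho A_j}\eta$, the accuracy of $g_{j'}$ is

$$
p_0+\tfrac32\rho\,\mathbb 1\{j=j'\}+O(\rho/K+\rho\lambda+\rho^2).
$$

The main term comes from the point $o$ by Eq. (11). The bound for the other points uses $\|A_j\beta\|_1\le32$ and $\|A_j\|_{\max}\le32$.

Thus $g_j$ beats every other member of $\mathcal G$ by at least $\rho$, and a successful learner recovers $j$. We have $|\mathcal J|\gtrsim K$. By Lemma A.5, Eq. (10), and Fano's inequality, success probability above $1/2$ requires at least a constant multiple of $K\log K/(\gamma^2\rho^2)$ pairs.

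**Outputs outside $\mathcal G$.** The argument for $d/\gamma$ already allows arbitrary outputs. For the second term, take $\zeta=(e_o+e_{o+3})/2$ and the two posteriors $e^{\pm\rho A_3}\eta$. Let $\mathcal G$ contain their Bayes classifiers and the identity probe.

By Eq. (11) and skew-symmetry, their Bayes classes at $o$ differ, with margin $3\rho-O(\rho^2)\ge2\rho$. A wrong decision there costs at least $\rho$. Le Cam's inequality gives the lower bound of order $K/(\gamma^2\rho^2)$.

**Exact confidences.** Replace each instance $x$ by $(x,z)$, where $z$ is uniform on a finite set of size $\ell$. Draw a class for each $(x,z)$ independently from its original posterior, and then fix these classes. Let $\mathcal G$ ignore $z$. The new posteriors are one-hot, so exact confidences equal hard answers.

For a fixed sample size, let $\ell\to\infty$. With probability tending to one, no $z$ repeats, and the sample can then be coupled to equal the original hard-answer sample. The risks and strengths of all members of $\mathcal G$ converge in probability to their original values.

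Our constructions have strength at least $2\gamma$ and force excess risk at least $2\epsilon$ with probability at least $1/7$. For large $\ell$, some fixed assignment therefore satisfies Eq. (3) and makes the learner fail with probability above $0.1$. ∎

### A.7. Proof of Theorem 3.7

Put $m=K-1\ge2$, $w=\eta-\eta_0$, and $\tilde w=\tilde\eta-\eta_0$. Since $s=1/K+\langle w,w'\rangle$, we may translate $\phi$ so that

$$
\langle\tilde w,\tilde w'\rangle=\phi(\langle w,w'\rangle).\tag{12}
$$

Let $\bar J$ be the compression of $J$ to $U$. By Eq. (5), $u_1^\top Ju_2=1$. Thus $\bar J$ is nonzero and skew-symmetric, so it has rank at least two. Also, $J\eta_0$ is a nonzero vector in $U$.

**Lemma A.6.** *Suppose that $\eta$ has full rank, $\langle\tilde w,\tilde w'\rangle=a\langle w,w'\rangle$, and $\tilde c=a'c$, where $a,a'>0$. Then $\tilde\eta=\eta$ almost surely.*

*Proof.* Lemma A.1 gives $\tilde\eta=Q\eta$, where $Q\eta_0=\eta_0$ and $Q|_U$ is $\sqrt a$ times an orthogonal map of $U$. Full rank gives $Q^\top JQ=a'J$.

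Restricting this identity to $U\times U$ and comparing norms yields $a=a'$. Restricting it to $U\times\{\eta_0\}$ yields $\sqrt a=a'$. Hence $a=a'=1$, and Theorem 3.3 applies. ∎

**Case (a).** The left side of Eq. (12) is a kernel of rank at most $m$. By full rank, the constant function and the $m$ coordinates of $w$ are linearly independent. A nonzero intercept in $\phi$ would therefore give the right side rank $m+1$. The intercept of $\psi$ also vanishes, because $c$ and $\tilde c$ are antisymmetric. Lemma A.6 applies.

**Case (b).** Let $\Omega\subset U$ be an open ball on which $w$ has positive density. We proceed in three steps.

*Step 1: $\phi$ is locally linear.* Condition Eq. (12) on $(w,w')$. For almost every $z\in\Omega$, the function $\phi(\langle\cdot,z\rangle)$ on $\Omega$ then lies in the span of the $m$ coordinates of $\mathbb E[\tilde w\mid w=\cdot\,]$.

Choose pairwise nonparallel such points $z_0,\dots,z_m$. Their functions satisfy a nontrivial linear relation. Renumber them so that the coefficient for $z_0$ is nonzero.

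For each $i\ge1$, choose a direction orthogonal to $z_i$ but not to $z_0$. Differentiate the relation once in each of these directions, in the sense of distributions. Only the term for $z_0$ survives. Hence $\phi^{(m)}=0$ on the open interval $\langle\Omega,z_0\rangle$. By monotonicity, $\phi$ equals a polynomial $\sum_kp_kt^k$ everywhere on this interval.

Shrink $\Omega$ around $z_0$ so that all its inner products lie in the interval. In orthonormal coordinates and multi-index notation,

$$
\phi(\langle z,z'\rangle)=\sum_\nu p_{|\nu|}\binom{|\nu|}{\nu}z^\nu z'^\nu.
$$

Monomials are linearly independent on $\Omega$, so the rank of this kernel is its number of nonzero terms. Degree zero contributes one term, degree one contributes $m$, and each higher degree contributes more than $m$. The rank is at most $m$, and $\phi$ is strictly increasing. Therefore $\phi(t)=at$ on the interval, with $a>0$.

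On $\mathcal X_0=\{x:w(x)\in\Omega\}$, Lemma A.1 now gives $\tilde\eta=Q\eta$ for a matrix $Q$.

*Step 2: the posteriors agree on $\mathcal X_0$.* We use the following observation. If an affine function on a ball is almost everywhere a function of a second affine function, its gradient is a multiple of the second gradient. Indeed, it is constant in every direction along which the second function is constant.

Put $\tilde J=Q^\top JQ$. For almost every $\eta\in\eta_0+\Omega$, apply the observation to $\eta^\top\tilde J\eta'$ and $\eta^\top J\eta'$ as functions of $\eta'$. Both vanish at $\eta'=\eta$, so $\tilde J\eta$ is a multiple of $J\eta$. The homogeneous polynomial identity $\tilde Jz\wedge Jz=0$ then holds on all of $\mathbb R^K$.

If $Jz$ and $Jz'$ are independent, applying this identity to $z$, $z'$, and $z+z'$ shows that the two multipliers agree. For fixed $z$ with $Jz\ne0$, such $z'$ are dense, because $J$ has rank at least two. Thus $\tilde J=a'J$. Monotonicity of $\psi$ gives $a'>0$. Lemma A.6, applied conditionally on $\mathcal X_0$, gives $\tilde\eta=\eta$ there.

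*Step 3: extension to $\mathcal X$.* For almost every fixed $x$, let $x'$ range over $\mathcal X_0$ and apply the observation to both labels. We obtain scalars $\mu,\mu'$ with

$$
\tilde w=\mu w,\qquad J\eta_0+\mu\bar Jw=\mu'(J\eta_0+\bar Jw).
$$

If $J\eta_0$ and $\bar Jw$ are independent, then $\mu=\mu'=1$. The remaining vectors $w$ form a proper subspace of $U$, since $\bar J$ has rank at least two. This subspace has probability zero because $w$ has a density. ∎

## B. Discussions

### B.1. Infinite Hypothesis Classes

Suppose that $\mathcal G$ has Natarajan dimension $d_N\ge1$, and fix the confidence level. Put $\nu=\min\{\epsilon,\gamma/20\}$. Draw $m\asymp d_N\log(K/\nu)/\nu$ instances, and retain one classifier for each labeling of them.

At most $(emK^2/d_N)^{d_N}$ classifiers remain (Haussler and Long, 1995). Apply the ε-net theorem (Haussler and Welzl, 1987) to the disagreement sets $\{g\ne g'\}$. With high probability, every classifier differs from its representative on mass at most $\nu$.

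Such a change moves $M$ by at most $2\nu$ in norm and each $b_a$ by at most $\nu$. By Eq. (6), a probe of strength at least $\gamma$ retains strength at least $\gamma/2$. The upper bound of Theorem 3.6 therefore holds with $d\asymp d_N\log(K/\nu)$.

### B.2. Limitations

The number of classes must be known, and the annotator must use a fixed class order. Theorem 3.6 is sharp only in its stated range. For larger $\epsilon$ or small $K$, Theorem 3.5 gives a polynomial upper bound that we have not shown to be optimal. For learners whose output may lie outside $\mathcal G$, a factor of $\log K$ remains open. Theorem 3.7 concerns identification and gives no convergence rate.

Step 2 takes $O(n+K^3)$ arithmetic operations, but Steps 1 and 3 require optimization over $\mathcal G$. We have not evaluated the method experimentally.
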